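# Distributed Stochastic LQ Control with Multiplicative Noise and Communication Delays: A Polynomial-Size LMI on Trees, EXPTIME-Hardness on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns infinite-horizon linear-quadratic control, with positive definite weights, of a discrete-time plant with multiplicative noise. The plant is operated by a network of sensors. Each sensor measures one of several independent, i.i.d. noise sources, drives its own input, and relays measurements at one link per step. For every connected network, we obtain the optimal controller and a necessary and sufficient condition for mean-square stabilizability from coupled Riccati equations. Under finite fourth moments, a distributed Q-learning algorithm learns their solution without the noise statistics or a stabilizing initial gain, and diverges exactly when there is no solution. The main result is a dichotomy for minor-closed families of networks. If the family omits some cycle, as trees do, stabilizability is decided by one linear matrix inequality of polynomial size. Otherwise, deciding it is EXPTIME-hard. Thus, although the control problem is convex, no polynomial-time stabilizability test exists on rings, even for known standard Gaussian noises.

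## 1. Introduction

Multiplicative noise models fading channels, packet losses and fluctuating gains. Its linear-quadratic (LQ) theory goes back to the 1960s [1], and a basic feature is that strong noise can make stabilization impossible [2]. For a single controller without delay, one Riccati equation or one linear matrix inequality (LMI) decides whether this happens. Zhang-Li-Xu-Fu [3] solved the problem for a single controller with input delay. Ouyang-Asghari-Nayyar [4] and Qi-Xie-Zhang [5] derived coupled Riccati equations for local controllers joined to a remote one by unreliable links. For general graphs with delays, Lamperski-Lessard [6] solved the state-feedback problem with *additive* noise, for plants that respect the graph. Their solution needs at most $N^2-N+1$ matrix equations for $N$ controllers.

These solutions require the statistics of the noise. Du-Meng-Zhang [7] proved that centralized Q-learning for random parameters converges exactly when the LQ problem is well-posed. Zhang-Xu-Li [8] proposed to spread this computation over a sensor network, and named the combination of unknown uncertainty, time delays and distributed methods as a future problem. Wang-Zhao-Zhang-Xu-Li [9] treated learning with one delayed controller, given the mean dynamics and a stabilizing gain. Ye-Chi-Liao-Gupta [10] treated learning in the additive-noise setting of [6].

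However, in [8] the network only computes. The controller that it produces is centralized and has no delay. In this paper the sensors also act, and each uses only the measurements that have reached it. We ask when such a network can stabilize the plant, whether it can learn to do so, and how the difficulty depends on the graph. The answers are as follows.

- On every connected graph, the problem is solved by Riccati equations indexed by vectors of waiting times (Theorem 1). With finite fourth moments, distributed Q-learning finds their solution (Theorem 2).
- On trees there are $O(N^2)$ equations. If the cycles have bounded length, there are polynomially many (Theorem 3).
- On rings, stabilizability is EXPTIME-hard (Theorem 4). These two cases exhaust the minor-closed families of graphs (Theorem 5).

The classical hardness results for decentralized control [11,12] concern nonconvex problems and give NP-hardness. Here the information does not depend on the controls and the problem is convex, yet polynomial-time algorithms are excluded unconditionally. To our knowledge, neither the solution for general graphs nor the dichotomy was known.

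Section 2 states the problem and decomposes the state. Section 3 proves the results. Section 4 works out an example, and Section 5 concludes.

*Notations:* $X\ge Y$ and $X>Y$ refer to the semidefinite order, applied member by member to families of matrices. The entrywise maximum of vectors is $\vee$, and $(\cdot)^+$ is the entrywise positive part. The graph distance is $d(i,j)$. A ring is a graph consisting of one cycle. Hardness refers to polynomial-time many-one reductions.

## 2. Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with diameter $D$. Consider

$$x(k+1)=\Lambda(k)z(k),\qquad \Lambda(k)=[A(k)\ \ B(k)]=\sum_{j\in\mathcal V}\Lambda_j(k). \tag{1}$$

Here $x\in\mathbb R^n$ and $z=\mathrm{col}(x,u_1,\dots,u_N)$. The input $u_i$, which may be empty, belongs to sensor $i$. The matrix $\Lambda_j(k)$ is a fixed square-integrable function of a random vector $\omega_j(k)$. The vectors $\omega_j(k)$, $j\in\mathcal V$, $k\in\mathbb Z$, are independent and nonconstant, and their laws do not depend on $k$. The matrices need not respect the graph.

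A special case is the $N$-source version of the model in [8]:

$$A(k)=A_0+\sum_jA_j\omega_j(k),\quad B(k)=B_0+\sum_jB_j\omega_j(k),\quad \omega_j(k)\sim\mathcal N(\mu_j,\sigma_j^2). \tag{2}$$

Sensor $j$ measures $\omega_j$, and measurements travel one link per step. At time $k$, sensor $i$ therefore knows

$$\mathcal F_i(k)=\sigma\{\omega_j(s):s+d(i,j)<k\}.$$

Write $\mathcal F(k)=\sigma\{\omega_j(s):s<k\}$. A control is *admissible* if every $u_i(k)$ is square-integrable and $\mathcal F_i(k)$-measurable. Nonlinear controls are allowed. Since $\mathcal F(k-D)\subset\mathcal F_i(k)$, every sensor knows the state with delay $D$.

The controller may be switched on while the plant is running. The initial state $\xi=x(0)$ is thus any given square-integrable $\mathcal F(0)$-measurable vector. The cost is

$$J(\xi,u)=\sum_{k\ge0}\mathbb E[z(k)^TCz(k)],\qquad C=\mathrm{diag}(Q,R)>0.$$

Let $V(\xi)$ be its infimum over admissible controls, and let $\gamma=\sup_{\xi\ne0}V(\xi)/\mathbb E\|\xi\|^2$. The system is *stabilizable* if $V(\xi)<\infty$ for all $\xi$.

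### 2.2 Preliminaries

Put $d_j=(d(i,j))_{i\in\mathcal V}$. For $\tau\in\mathbb Z^N$, define

$$\theta\tau=(\tau-\mathbf 1)^+,\qquad \theta_j\tau=\theta\tau\vee d_j.$$

A *profile* is a maximum of finitely many vectors $\theta^ad_j$ with $a\ge0$. The empty maximum is $0$. The set $\mathcal T$ of profiles is closed under $\theta$ and all $\theta_j$, and $|\mathcal T|\le(D+1)^N$.

A finite set $S$ of pairs $(j,s)$ with $s<k$ has the profile

$$\tau(S,k)=\bigvee_{(j,s)\in S}\theta^{k-1-s}d_j .$$

Its $i$-th entry is the time that sensor $i$ must still wait before it knows all the noises in $S$.

Let $H_S$ be the closed span of the products $\prod_{(j,s)\in S}g_{js}(\omega_j(s))$ with centred square-integrable factors. By the Hoeffding decomposition [13], $L^2(\mathcal F(k))$ is the orthogonal sum of these nonzero spaces. Let $\mathcal H_\tau(k)$ be the sum of those with $\tau(S,k)=\tau$. Then

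$$L^2(\mathcal F(k))=\bigoplus_{\tau\in\mathcal T}\mathcal H_\tau(k),\qquad L^2(\mathcal F_i(k))=\bigoplus_{\tau_i=0}\mathcal H_\tau(k). \tag{3}$$

We write $x_\tau(k),u_\tau(k),z_\tau(k)$ for the entrywise projections onto $\mathcal H_\tau(k)$. By (3), admissibility says that the $i$-th block of $u_\tau(k)$ vanishes whenever $\tau_i>0$.

Let $\bar\Lambda_j=\mathbb E\Lambda_j(k)$, $\bar\Lambda=\sum_j\bar\Lambda_j$ and $\tilde\Lambda_j(k)=\Lambda_j(k)-\bar\Lambda_j$. For a family $P=(P_\tau)_{\tau\in\mathcal T}$ of symmetric $n\times n$ matrices, set

$$\mathcal L_\tau(P)=\bar\Lambda^TP_{\theta\tau}\bar\Lambda+\sum_j\mathbb E[\tilde\Lambda_j^TP_{\theta_j\tau}\tilde\Lambda_j],\qquad \langle P\rangle_k=\sum_\tau\mathbb E[x_\tau(k)^TP_\tau x_\tau(k)].$$

**Lemma 1.** *Under every admissible control,*

$$x_\nu(k+1)=\sum_{\tau:\,\theta\tau=\nu}\bar\Lambda z_\tau(k)+\sum_{j,\tau:\,\theta_j\tau=\nu}\tilde\Lambda_j(k)z_\tau(k), \tag{4}$$

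*and $\langle P\rangle_{k+1}=\sum_\tau\mathbb E[z_\tau(k)^T\mathcal L_\tau(P)z_\tau(k)]$.*

*Proof.* Suppose $\tau(S,k)=\tau$. Multiplication by a constant preserves $H_S$, and $\tau(S,k+1)=\theta\tau$. Multiplication by an entry of $\tilde\Lambda_j(k)$ maps $H_S$ into $H_{S\cup\{(j,k)\}}$, whose profile at time $k+1$ is $\theta_j\tau$. This gives (4).

Different summands of (4) involve disjoint collections of sets $S$, so their entries are orthogonal. The second claim follows because $\tilde\Lambda_j(k)$ is independent of $z_\tau(k)$. ∎

Grouping noises by who knows them is the idea of [6]. With additive noise only one-element sets $S$ occur. Multiplicative noise creates products, and products create maxima of waiting times.

For a matrix $G>0$, define the partial Schur complement $\Pi_\tau(G)$ by

$$x^T\Pi_\tau(G)x=\min\{z^TGz:\ z=\mathrm{col}(x,u),\ u_i=0\text{ if }\tau_i>0\}.$$

Denote the minimizer by $u=\Gamma_\tau(G)x$. The map $\Pi_\tau$ is smooth, order-preserving and positively homogeneous. For a family $G$, write $\Pi(G)=(\Pi_\tau(G_\tau))_\tau$. Finally, let $E_\tau$ consist of the columns of the identity matrix that belong to $x$ and to the inputs $u_i$ with $\tau_i=0$.

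## 3. Main Results

### 3.1 The Optimal Distributed Controller

Consider the coupled Riccati equations

$$P_\tau=\mathcal R_\tau(P):=\Pi_\tau\big(C+\mathcal L_\tau(P)\big),\qquad\tau\in\mathcal T. \tag{5}$$

**Theorem 1.** *In the setting of Section 2.1, the following are equivalent.*

*(a) The system is stabilizable.*

*(b) Equation (5) has a solution $P^*\ge0$.*

*(c) The following LMI is infeasible:*

$$X\ge0,\qquad\sum_\tau\mathrm{tr}X_\tau=1,\qquad E_\tau^T\mathcal L_\tau(X)E_\tau\ge\mathrm{diag}(X_\tau,0)\quad(\tau\in\mathcal T). \tag{6}$$

*In that case $P^*$ is unique and positive definite, $V(\xi)=\langle P^*\rangle_0$, and $\gamma=\max_\tau\|P^*_\tau\|$. With $G^*=C+\mathcal L(P^*)$, the optimal control is*

$$u_\tau(k)=\Gamma_\tau(G^*_\tau)\,x_\tau(k). \tag{7}$$

*Proof.* Let $P\ge0$ and $G=C+\mathcal L(P)$. Use Lemma 1 and complete the square for each $\tau$. For every admissible control this gives

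$$\mathbb E[z(k)^TCz(k)]+\langle P\rangle_{k+1}=\langle\mathcal R(P)\rangle_k+\sum_\tau\mathbb E\big[e_\tau^T(G_\tau)_{uu}e_\tau\big], \tag{8}$$

where $e_\tau=u_\tau(k)-\Gamma_\tau(G_\tau)x_\tau(k)$. By (3), the choice $e_\tau=0$ is admissible.

(a)⇒(b). Let $P^{(0)}=0$ and $P^{(t+1)}=\mathcal R(P^{(t)})$. This sequence increases, and summing (8) gives $V(\xi)\ge\langle P^{(t)}\rangle_0$. Take $\xi=\zeta x$, where $x\in\mathbb R^n$ and $\zeta\in\mathcal H_\tau(0)$ has unit norm. Then $x^TP^{(t)}_\tau x\le V(\xi)<\infty$. Hence $P^{(t)}$ converges, and its limit solves (5).

(b)⇒(a). By (8), the control (7) has cost at most $\langle P^*\rangle_0$. Any control of finite cost has $\mathbb E\|x(k)\|^2\to0$. Summing (8) then shows that its cost is $\langle P^*\rangle_0$ plus the nonnegative terms in $e_\tau$. So (7) is optimal and $V(\xi)=\langle P^*\rangle_0$. The states $\xi=\zeta x$ now give uniqueness and the formula for $\gamma$. Also $P^*_\tau\ge Q>0$.

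(a)⇔(c). The set

$$\mathcal S=\{P\ge0:P\le\mathcal R(P)\}=\{P\ge0:\ E_\tau^T(C+\mathcal L_\tau(P))E_\tau\ge\mathrm{diag}(P_\tau,0)\ \ \forall\tau\} \tag{9}$$

is closed and convex, and contains every $P^{(t)}$. If (a) fails, then so does (b), so $P^{(t)}$ and $\mathcal S$ are unbounded. If (a) holds and $P\in\mathcal S$, summing (8) along an optimal trajectory gives $\langle P\rangle_0\le V(\xi)$. Hence $P\le P^*$.

Thus (a) holds exactly when $\mathcal S$ is bounded, that is, when it has no nonzero recession direction. The normalized recession directions are the solutions of (6). ∎

**Remark 1.** Sensor $i$ needs only the components $x_\tau(k)$ with $\tau_i=0$. It obtains them by running (4) and (7) from time $k-D$, with the matrices $\tilde\Lambda_j(s)$ that it has not received replaced by zero.

The proof uses only that the delays are nonnegative integers. For one controller with delay $d$ there are $d+1$ profiles, and (5) takes the form given in [9] to the equations of [3].

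### 3.2 A Distributed Q-Learning Algorithm

Now suppose that the laws of the noises are unknown. Let $(w_{ij})=I-L/N$, where $L$ is the graph Laplacian. This matrix is nonnegative and doubly stochastic, and it is a strict contraction on $\mathbf 1^\perp$.

Sensor $i$ starts from $\hat\Lambda_i(0)=M_i(0)=0$ and any family $G^i(0)>0$. With $\Delta_i(k)=\Lambda_i(k)-\hat\Lambda_i(k)$, it computes

$$\begin{aligned}
\hat\Lambda_i(k+1)&=\hat\Lambda_i(k)+\alpha(k)\Delta_i(k),\\
M_i(k+1)&=\sum_jw_{ij}M_j(k)+N\alpha(k)\Delta_i(k),\\
G^i(k+1)&=(1-\alpha(k))\sum_jw_{ij}G^j(k)+\alpha(k)\big[C+\mathcal L^{i,k}(\Pi(G^i(k)))\big],
\end{aligned} \tag{10}$$

where

$$\mathcal L^{i,k}_\tau(P)=M_i(k)^TP_{\theta\tau}M_i(k)+N\Delta_i(k)^TP_{\theta_i\tau}\Delta_i(k).$$

Each sensor uses its own samples and its neighbours' estimates. The second line is dynamic average consensus [14].

At any time $k$ the sensors may share and freeze the values $\hat\Lambda_j(k)$ and $G^1(k)$. The *learned controller* is (4) and (7), with these values in place of $\bar\Lambda_j$ and $G^*$.

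**Theorem 2.** *Assume $\mathbb E\|\Lambda_j(0)\|^4<\infty$ for all $j$. Let the steps $\alpha(k)\in(0,1)$ be deterministic, with $\sum\alpha(k)=\infty$ and $\sum\alpha(k)^2<\infty$. Almost surely, the following hold.*

*(i) If the system is stabilizable, then $G^i(k)\to G^*$ for every $i$. On an independent run from a deterministic initial state $x$, the learned controller is admissible, has finite cost for all large $k$, and its cost tends to $V(x)$.*

*(ii) Otherwise, $\max_\tau\|G^i_\tau(k)\|\to\infty$ for every $i$.*

*Proof.* We use an order comparison, as in [7,15]. Put $F(G)=C+\mathcal L(\Pi(G))$.

*Step 1: the noise.* The Robbins-Monro recursion gives $\hat\Lambda_i(k)\to\bar\Lambda_i$ almost surely. The average of the $M_i(k)$ equals $\sum_i\hat\Lambda_i(k)$, and their forcing terms tend to zero. Hence $M_i(k)\to\bar\Lambda$.

Let $b(k)=1+\sum_i\|\Lambda_i(k)\|^2$. We can write

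$$\mathcal L^{i,k}=\mathcal L^i+\varepsilon_i(k)+o(b(k)),$$

where $\frac1N\sum_i\mathcal L^i=\mathcal L$ and the operators $\varepsilon_i(k)$ are i.i.d. in $k$, centred and square-integrable. The series $\sum\alpha(k)\varepsilon_i(k)$ and $\sum\alpha(k)(b(k)-\mathbb Eb(k))$ converge almost surely.

Fix such a sample path. Then $\alpha(k)b(k)\to0$ and $\|\mathcal L^{i,k}\|=O(b(k))$. On a window $k\le s<k'$ of length $t=\sum_s\alpha(s)\le1$,

$$\sum_s\alpha(s)b(s)=O(t)+o(1),\qquad\sum_s\alpha(s)(\mathcal L^{i,s}-\mathcal L^i)=o(1). \tag{11}$$

Here $o(1)$ is uniform over such windows as $k\to\infty$.

*Step 2: one window.* Fix a family $H>0$. Restart the last line of (10) at time $k$ from $G^i=H$ for all $i$, and call the iterates $\check G^i$. We claim that, for small $t$,

$$\check G^i(k')=H+t(F(H)-H)+O(t^2)+o(1). \tag{12}$$

Take a small ball around $H$ on which $\Pi$ is Lipschitz. While the iterates stay in it, each update is a consensus step plus a term $O(\alpha(s)b(s))$. By (11), they stay within $O(t)+o(1)$ of $H$, so they do not leave the ball. Their disagreement is $O(\sup_{s\ge k}\alpha(s)b(s))=o(1)$.

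In the increments of their average, replace each $\check G^i(s)$ by $H$. The total error is $O(t^2)+o(1)$, and (11) then gives (12).

*Step 3: comparison.* The map $\Phi$ that advances all the $G^i$ across a window preserves order. It satisfies $\Phi(aH)\le a\Phi(H)$ for $a\ge1$, and the reverse inequality for $0<a\le1$.

Suppose $F(H)<H$. Divide late times into windows with lengths in $[h,2h]$. By (12), there are $\epsilon,c>0$, independent of small $h$, such that in all sufficiently late windows $\check G^i\le(1+ch)H$ throughout, and $\check G^i\le(1-\epsilon h)H$ at the end.

Let $a\ge1$ be the least number such that all $G^i\le aH$ at the start of a window. Its next value is at most $\max\{1,(1-\epsilon h)a\}$. So it eventually equals $1$. Since $h$ is arbitrary, for every $\beta>0$ we eventually have $G^i(k)\le(1+\beta)H$.

In the same way, $F(H)>H$ implies that eventually $G^i(k)\ge(1-\beta)H$.

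*Step 4: limits.* Note that $F(aG)=aF(G)+(1-a)C$. If the system is stabilizable, then $F(G^*)=G^*$. Step 3 with $H=aG^*$ and $a\to1$ from both sides gives $G^i(k)\to G^*$.

Otherwise, the families $G^{(t)}=C+\mathcal L(P^{(t)})$ are unbounded and satisfy $F(G^{(t)})\ge G^{(t)}$. Step 3 with $H=G^{(t)}/2$ proves (ii).

*Step 5: the learned controller.* Whatever the frozen values are, the variables produced by (4) sum to $x(k)$. The variable with index $\tau$ involves only noise sets of profile $\tau$. So the control is admissible.

Stacked together, these variables obey a linear recursion with i.i.d. coefficients. Its second-moment operator depends continuously on the frozen values. At the exact values, start the recursion from a deterministic vector in component $\tau$, and multiply by a unit $\zeta\in\mathcal H_\tau(0)$. The result is an optimal trajectory, which is square-summable. By linearity this holds for all deterministic starting values, so the operator has spectral radius below one. Finiteness and continuity of the cost near the exact values follow. ∎

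### 3.3 The Number of Riccati Equations

The sizes of (5), (6) and (10) are governed by $|\mathcal T|$. On an even ring, $\theta^{D-1}d_j$ is the indicator of the vertex opposite $j$, so $|\mathcal T|\ge2^N$. The next theorem shows that exponential growth requires long cycles.

**Theorem 3.** *On a tree, $|\mathcal T|\le(2N-1)D+1$. For each $g\ge3$ there is a constant $\kappa_g$ such that $|\mathcal T|\le(ND+1)^{\kappa_g}$ whenever $\mathcal G$ has no cycle of length $g$ or more.*

*Proof. Trees.* Regard the edges as unit segments. The maximum of two functions $d(\cdot,o_1)+\rho_1$ and $d(\cdot,o_2)+\rho_2$ is again of the form $d(\cdot,o)+\rho$. Indeed, either one dominates the other, or they agree at a point $o$ between $o_1$ and $o_2$. In the second case, from any point, the path to at least one of $o_1,o_2$ passes through $o$.

Every nonzero profile is therefore the positive part of such a function, with integer values at the vertices. This forces $o$ to be a vertex or the midpoint of an edge. Given $o$, the profile is determined by its largest entry, which lies in $\{1,\dots,D\}$.

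*Crossing families.* Call vertex pairs $(j_r,i_r)$, $r=1,\dots,\kappa$, *crossing* if

$$d(j_r,i_r)+d(j_s,i_s)>d(j_r,i_s)+d(j_s,i_r)\qquad(r\ne s). \tag{13}$$

This notion is related to tropical rank [16] and to co-matchings in sparse graphs [17].

Write a profile as $\bigvee_r\theta^{a_r}d_{j_r}$ with as few terms as possible. Each term is the strict maximum at some vertex $i_r$. So $d(j_r,i_r)-a_r>d(j_s,i_r)-a_s$ for $s\neq r$, and adding two such inequalities gives (13). There are at most $ND$ nonzero vectors $\theta^ad_j$. It therefore suffices to bound the size of crossing families in terms of $g$.

We use the following obstruction.

(∗) Inequality (13) fails if some vertex set $Z$ meets all paths from $j_r$ to $i_s$ and all paths from $j_s$ to $i_r$, and $d(j_r,\cdot)-d(j_s,\cdot)$ equals a constant $\lambda$ on $Z$.

Indeed, following shortest paths through $Z$ gives $d(j_r,i_s)\ge d(j_s,i_s)+\lambda$ and $d(j_s,i_r)\ge d(j_r,i_r)-\lambda$.

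*Reduction to one block.* Take a crossing family of size $\kappa\ge3$, and let $U$ be a component of $\mathcal G-v$ for some vertex $v$. Apply (∗) with $Z=\{v\}$. At most one pair has $j_r\in U$ and $i_r\notin U$, and at most one has the reverse. A pair inside $U$ cannot coexist with a pair outside $U$. Hence either at most two pairs touch $U$, or $U$ contains at least $2\kappa-2>\kappa$ of the $2\kappa$ endpoints, counted with multiplicity.

The blocks of $\mathcal G$ (its bridges and maximal 2-connected subgraphs) are the bags of a tree decomposition. So there is a block $\mathcal B$ such that each component of $\mathcal G-\mathcal B$ contains at most $\kappa$ endpoints. Each such component has a single neighbour in $\mathcal B$, and is thus touched by at most two pairs.

Each pair now shares components with at most two others. Keep at least $\kappa/3$ pairs, no two touching the same component. Move their endpoints to the nearest vertices of $\mathcal B$. The right side of (13) decreases by exactly the total displacement of its four endpoints, and the left side by at most that amount. We obtain a crossing family in $\mathcal B$, where distances agree with those in $\mathcal G$.

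*Inside a block.* By Dirac's theorem [18], a 2-connected graph with a path of length $l$ has a cycle of length at least $\sqrt l$. Hence paths in $\mathcal B$ have at most $h=g^2$ vertices.

Fix a depth-first search tree of $\mathcal B$. Every path between two vertices contains one of their common ancestors, where a vertex counts as its own ancestor. Let $Z_r$ be the set of ancestors of $j_r$ or $i_r$, so that $|Z_r|\le2h$.

Suppose that the number of pairs exceeds a suitable function of $h$. The sunflower lemma [19] then gives $h^{2h}+1$ indices whose sets $Z_r$ all have the same pairwise intersection $Z$. Two of these indices have $d(j_r,\cdot)=d(j_s,\cdot)$ on $Z$. This contradicts (∗). ∎

### 3.4 Hardness on Rings

A large Riccati system does not by itself exclude a shorter test. We now show that there is none. The ring will serve as the memory of a computation, and the plant as its finite control. Expiring deadlines were used as memory, in a routing problem, by Ho-Ouaknine [20].

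#### 3.4.1 The Ring as a Delay Line

Given integers $\ell\ge1$ and $c\ge2$, put

$$T=\ell c,\qquad D=\ell T,\qquad N=2D,$$

and identify the ring with $\mathbb Z_N$. For $w\in\mathbb Z$ and $a,b\in\{0,\dots,c-1\}$, define

$$j(w,b)=w(T+c)+b,\qquad\eta_b(w)=\omega_{j(w,b)}(wT),\qquad i(w,a)=j(w-\ell,a)+D.$$

The $\eta_b(w)$ are distinct noises. Their locations move around the ring slightly faster than messages do. Both $j$ and $i$ have period $2\ell^2$ in $w$.

**Lemma 2.** *At time $wT$, sensor $i(w,a)$ knows every $\eta_b(w')$ with $w'<w$, with the single exception of $\eta_a(w-\ell)$.*

*Proof.* Put $r=w'-w+\ell\le\ell-1$, and let $\rho$ be the distance between $j(w-\ell,a)$ and $j(w',b)$. Sensor $i(w,a)$ is at distance $D-\rho$ from $j(w',b)$. It knows the noise exactly when $D-\rho<(\ell-r)T$, that is, when $\rho>rT$.

This always holds for $r<0$. For $r=0$, it holds exactly when $a\ne b$. For $r\ge1$, the two locations differ by $rT+(rc+b-a)$, and $1\le rc+b-a<T$. The difference lies strictly between $rT$ and $D$, so it equals $\rho$. ∎

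#### 3.4.2 Queue Games

A *queue game* consists of a finite state set $\mathcal Q$, a subset $\mathcal Q_c$ and a length $p$. For each $q\in\mathcal Q$ and bit $a$, it specifies a state $\delta(q,a)$ and a set $\beta(q,a)\subset\{0,1\}$. We require $\beta(q,a)=\{0,1\}$ whenever $\delta(q,a)\in\mathcal Q_c$.

In the configuration $(q,a_1\cdots a_p)$, the play stops if $\beta(q,a_1)$ is empty. Otherwise it moves to

$$(\delta(q,a_1),\ a_2\cdots a_pb),\qquad b\in\beta(q,a_1).$$

The *controller* chooses $b$ if $\delta(q,a_1)\in\mathcal Q_c$, and the *opponent* chooses it otherwise. The game is *deterministic* if $|\beta|\le1$ always.

**Lemma 3.** *Fix a language in EXPTIME. From a word one can compute, in polynomial time, a queue game and a distinguished configuration with state outside $\mathcal Q_c$, such that:*

- *if the word is in the language, the controller can force a stop from every configuration;*
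- *otherwise, the opponent can avoid stopping forever from the distinguished configuration.*

*For a language in PSPACE, the game can be taken deterministic.*

*Proof.* EXPTIME equals alternating polynomial space [21]. We may assume that, at each step of the alternating machine, the existential and then the universal player supply one bit. Encode machine configurations by $h$ bits, with $h$ polynomial. Let halting configurations and invalid strings map to themselves. The word is accepted exactly when the existential player can force an accepting configuration, and then fewer than $2^h$ steps suffice.

Add an $h$-bit counter, and define a *round* as follows. Stop if the machine configuration is accepting. Otherwise, make one machine step and increase the counter modulo $2^h$. If the counter is now zero, restore the initial machine configuration.

A round is a straight-line program of polynomial length on polynomially many bit cells, whose work cells are written before they are read. It needs three kinds of instruction:

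- write the NAND of two cells;
- write a bit chosen by one of the players;
- stop if a given cell is $1$.

We may let the last instruction be a NAND.

Keep the cells in the queue, and execute each instruction in two passes. The first pass copies the queue and stores the operands in two registers. The second copies it again while executing the instruction. A state records the instruction, the pass, the position and the registers. Let $\mathcal Q_c$ consist of the states that immediately follow an existential bit. The distinguished configuration begins a round, with the initial machine configuration and counter zero.

From any configuration, the play either stops or reaches the beginning of a round. Within $2^h$ further rounds it stops or restores the initial machine configuration. If the word is accepted, the controller then forces a stop. If not, the opponent follows the universal strategy from the start and after every restoration. For PSPACE, use a deterministic machine. ∎

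#### 3.4.3 The Reduction

**Theorem 4.** *Consider systems (2) on rings, with standard Gaussian noises, matrix entries in $\{0,\pm1\}$ and $C=I$. It is EXPTIME-hard to distinguish between the following cases.*

*(Y) Every initial state can be steered to zero in finite time.*

*(N) For a given deterministic initial state, every admissible control has $\mathbb E\|x(k)\|^2\ge1$ for all $k$.*

*It is PSPACE-hard to distinguish $\gamma\le\bar\gamma$ from (N), where $\bar\gamma$ is an integer given in binary.*

*Proof.* Take the game of Lemma 3. Add a chain of $p$ *loading states* which, whatever they read, write the distinguished queue and lead to the distinguished state.

Use Lemma 2 with $\ell=2p-1$ and $c=2+2|\mathcal Q|$. Identify the $c$ noise labels with the bits $0,1$ and the pairs $(q,a)$.

*Step 1: a periodic plant.* Its state consists of scalars $y_q$ and $r_{q,a}$. The state is held constant except at multiples of $T$. Move $t$ of the game corresponds to two updates.

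At time $2tT$ the plant *reads*. It sets $y=0$ and

$$r_{q,a}\leftarrow\eta_{(q,a)}(2t)\,(y_q+v_{q,a}). \tag{14}$$

The input $v_{q,a}$ belongs to sensor $i(2t,a)$. It is omitted if $q$ is a loading state.

At time $(2t+1)T$ the plant *writes*. It sets $r=0$ and

$$y_{q'}\leftarrow\sum_{\delta(q,a)=q'}\ \sum_{b\in\beta(q,a)}\eta_b(2t+1)\,r_{q,a}+\big(\eta_0(2t+1)-\eta_1(2t+1)\big)v'_{q'}. \tag{15}$$

The input $v'_{q'}$ is present only for $q'\in\mathcal Q_c$, and belongs to sensor $i(2t+1,0)$.

Since $2t-\ell=2(t-p)+1$, Lemma 2 has two consequences.

- Among the earlier noises used by the plant, $v_{q,a}$ misses only $\eta_a(2(t-p)+1)$. This is the noise that writes bit $a$ at move $t-p$.
- The input $v'_{q'}$ misses none of them, because $\eta_0(w)$ is not used for even $w$.

*Step 2: time invariance.* The plant has period $T_0=2\ell^2T$. Take one block of states and inputs for each phase $\phi\in\mathbb Z_{T_0}$. At every time, apply the phase-$\phi$ update to block $\phi$ and put the result in block $\phi+1$.

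This is a time-invariant system (2) of polynomial size. It splits into $T_0$ copies of the periodic plant, started at different phases and having disjoint inputs. The information pattern is invariant under time shifts. So it suffices to study the periodic plant with an arbitrary starting phase.

*Step 3: the controller can force a stop from every configuration.* Fix a positional strategy that does so within $|\mathcal Q|2^p$ moves. Such a strategy exists in any finite reachability game.

Apply zero inputs until the first reading time at which $p$ complete moves have been made. More than $D$ steps have elapsed, so every sensor knows $\xi$. The vector $y$ is now a sum of at most $n2^{2p+1}$ terms $\zeta\pi e_q$. Here $\zeta$ is a coordinate of $\xi$, $\pi$ has one factor $\eta_b(w)$ for each elapsed $w$, and $e_q$ is the unit vector of a state that is not a loading state. Assign to each term the configuration formed by $q$ and the last $p$ bits written in $\pi$.

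We control each term separately and add the inputs. Let $a$ be the first bit of its queue. Then $\pi$ contains $\eta_a(2t-\ell)$ and does not contain $\eta_{1-a}(2t-\ell)$. We may therefore add $-\zeta\pi$ to $v_{q,1-a}$. Only the branch $r_{q,a}$ survives in (14).

Suppose that $q'=\delta(q,a)\in\mathcal Q_c$ and the strategy prescribes $b$. Add $(-1)^b$ times the surviving term to $v'_{q'}$. In (15), this doubles branch $b$ and cancels the other branch. If $q'\notin\mathcal Q_c$, the term produces one branch for each bit in $\beta(q,a)$.

All terms thus follow plays of the strategy. They vanish after at most $|\mathcal Q|2^p+1$ further moves, which proves (Y).

The sum of the $L^2$ norms of the terms bounds the norms of the state and the inputs. It at most doubles at each controlled move, and does not increase in a deterministic game. Hence $\gamma\le2^{2^{\mathrm{poly}}}$ in general, and $\gamma\le2^{\mathrm{poly}}$ for deterministic games. The polynomials in the word length are fixed by the reduction.

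*Step 4: the opponent can avoid stopping.* Start at phase zero with $r=0$ and $y=e_{q_0}$, where $q_0$ is the first loading state. Fix any admissible control.

We construct a play with states $q_t$, bits read $a_t$ and bits written $b_t$, in which the opponent follows its strategy. During loading take $a_t=0$. Afterwards $a_t=b_{t-p}$. Put

$$\pi_t=\prod_{s<t}\eta_{(q_s,a_s)}(2s)\,\eta_{b_s}(2s+1),\qquad \lambda_t=\mathbb E[y_{q_t}(2tT)\,\pi_t].$$

Then $\mathbb E\pi_t^2=1$ and $\lambda_0=1$. Let $\pi'=\pi_t\,\eta_{(q_t,a_t)}(2t)$.

The new noises in (14) are orthonormal and independent of the past. So after reading, $\mathbb E[r_{q,a}\pi']=0$ unless $(q,a)=(q_t,a_t)$, and

$$\mathbb E[r_{q_t,a_t}\pi']=\lambda_t+\mathbb E[v_{q_t,a_t}\pi_t]=\lambda_t.$$

To see the last equality, note that the input is absent during loading. Afterwards, $\pi_t$ contains the centred factor $\eta_{a_t}(2t-\ell)$. By Lemma 2, this factor is independent of the input and the other factors jointly.

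Let $q'=\delta(q_t,a_t)$. The set $\beta(q_t,a_t)$ is nonempty, since the play does not stop. If $q'\notin\mathcal Q_c$, take the opponent's bit $b_t$. Then (15) gives $\lambda_{t+1}=\lambda_t$. If $q'\in\mathcal Q_c$, both bits are legal, and

$$\lambda_{t+1}=\lambda_t+(-1)^{b_t}\,\mathbb E[v'_{q'}\pi'].$$

Choose $b_t$ so that $\lambda_{t+1}\ge\lambda_t$. The opponent's strategy avoids stopping against either choice.

Thus $\lambda_t\ge1$ for all $t$. The Cauchy-Schwarz inequality, applied with $\pi_t$ and $\pi'$, gives (N). Both hardness claims now follow from Lemma 3. ∎

### 3.5 The Dichotomy

We can now state the main result. An instance consists of a connected graph and a system (2), with rational matrices, weights, means and positive variances. A family of graphs is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges.

**Theorem 5.** *Fix a minor-closed family, and consider instances whose graph belongs to it.*

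*(i) Suppose that the family omits some cycle. Then stabilizability is equivalent to the infeasibility of an LMI that can be constructed in polynomial time. Given an integer $\bar\gamma\ge1$ in binary, one can distinguish $\gamma\le\bar\gamma$ from $\gamma=\infty$ in polynomial time. If $\gamma\le\bar\gamma$, one can compute $P^*$ to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

*(ii) Suppose that the family contains every cycle. Then stabilizability is EXPTIME-hard, and so has no polynomial-time algorithm. It has no LMI formulation constructible in polynomial time unless PSPACE = EXPTIME. Distinguishing $\gamma\le\bar\gamma$ from $\gamma=\infty$ is PSPACE-hard.*

*Proof.* (i) If the cycle of length $g$ is omitted, no member contains a cycle of length $g$ or more. By Theorem 3, $|\mathcal T|$ is polynomial. We list $\mathcal T$ by starting from $0$ and repeatedly taking maxima with the vectors $\theta^ad_j$. The required LMI is (6).

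For the other claims, put $K=2n|\mathcal T|\bar\gamma$. Maximize $\sum_\tau\mathrm{tr}P_\tau$ over the set $\mathcal S$ in (9), subject to $\sum_\tau\mathrm{tr}P_\tau\le K$. Choose a rational $\lambda\in(0,1]$ of polynomial size with $C\ge\lambda I$. The feasible set contains all families with $0\le P_\tau\le\lambda I$, and it lies in a ball of radius $K$. It has a polynomial-time separation oracle, given by testing semidefiniteness. The ellipsoid method [22] therefore finds a feasible point within $\epsilon$ of the maximum in the stated time.

If $\gamma=\infty$, then $\mathcal S$ is convex and unbounded and contains $0$, so the maximum is $K$. If $\gamma\le\bar\gamma$, then $P^*$ is the greatest element of $\mathcal S$, and the maximum is at most $K/2$. In this case the computed point satisfies $0\le P^*_\tau-P_\tau\le\epsilon I$.

(ii) Apply Theorem 4. The time hierarchy theorem gives P ≠ EXPTIME. Feasibility of a rational LMI is an existential sentence over the reals, and is therefore decidable in PSPACE [23]. ∎

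**Remark 2.** On any graph, the algorithm in (i) runs in time polynomial in the size of the instance, $|\mathcal T|$ and $\log\bar\gamma$. Together with Step 3 of Theorem 4, this shows that distinguishing $\gamma\le2^{2^h}$ from $\gamma=\infty$, with $h$ in unary, is EXPTIME-*complete* on rings.

We do not claim that exact stabilizability is in P in case (i), since this is not known for exact LMI feasibility.

## 4. Numerical Example

The following example can be evaluated exactly. Take the path $1-2-3$ and the scalar plant

$$x(k+1)=\big(\omega_1(k)+\omega_2(k)+\omega_3(k)\big)\big(x(k)+u_1(k)+u_2(k)+u_3(k)\big),$$

with $\omega_j(k)\sim\mathcal N(\mu_j,\sigma_j^2)$. There are nine profiles. Three have no zero entry, namely $(2,1,1)$, $(1,1,2)$ and $(2,1,2)$.

If $\tau_i=0$, testing (6) on the vector with $x=1$ and $u_i=-1$ gives $X_\tau=0$. The remaining inequalities are

$$X_{211}\le\sigma_1^2X_{112},\qquad X_{112}\le\sigma_3^2X_{211},\qquad X_{212}\le\sigma_1^2X_{112}+\sigma_3^2X_{211}.$$

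They have a nonzero nonnegative solution exactly when $\sigma_1\sigma_3\ge1$. Hence the system is stabilizable if and only if $\sigma_1\sigma_3<1$, whatever the means and $\sigma_2$ are. By Theorem 2, this is also the exact condition for (10) to converge.

The obstruction is the product of noises that alternate between the two ends of the path. No sensor ever knows all of its factors. If the link $1-3$ is added, then $\theta\tau=0$ for every profile, and the plant is stabilizable for all variances.

## 5. Conclusion

For independent local noises relayed over a connected graph, the distributed LQ problem is solved by Riccati equations indexed by waiting times. Under finite fourth moments, the sensors can learn the solution from their own samples. Within minor-closed families, the topology determines the cost of deciding stabilizability: a polynomial-size LMI suffices when cycles are bounded, and the problem is EXPTIME-hard otherwise.

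The hard plants pass their state between sensors faster than messages travel, and the sensors have no faster access to that state. Correlated noises, direct local state measurements and finite-sample learning rates are not covered here.
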